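# Chaos in Average- and Complete-Linkage Causal Clustering of Scalar Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical causal clustering applies a linkage algorithm to estimated treatment effects, in the hope of recovering the tree that the true effects would give. We show that for average and complete linkage on a scalar effect this fails, even at parametric accuracy. We assume sample splitting, a smooth positive density for the estimated effects on an interval, and an estimation error that blurs the true effects at some scale $n^{-1+\gamma}$, $\gamma>0$. First, every event about the tree built from the estimates in that interval, with clusters recorded by rank, is asymptotically independent of the entire sample of true effects, given the number of points. Second, the highest split of the full-sample tree within any compact subinterval stays at a distance of order one from every prediction based on the true effects, including the oracle split. Both results cover correctly specified least squares with at least two Gaussian covariates. They also cover additive Gaussian errors that exceed the spacing between neighbouring points by an arbitrarily small power of $n$.

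## 1 Introduction

### 1.1 Clustering of Treatment Effects

An average treatment effect can conceal groups of units that respond very differently. Causal clustering [10] looks for such groups by clustering the values of the counterfactual regression functions, or of their contrasts. These values are unknown, so the algorithm is run on estimates.

Kim, Kim, Wasserman and Kennedy [11] extended this approach to hierarchical and density-based clustering. Their guiding conclusion is that the price of using estimates is the regression error. For the classical linkages they prove that the linkage between two fixed sets changes by at most a constant times this error [11, Proposition 3.1]. They suggest that the plug-in and oracle dendrograms should therefore agree above the level of the error. Their formal guarantee for trees concerns a different algorithm [3], and it requires a target clustering with a good-neighborhood property.

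This leaves a basic question open. When effects vary continuously, how accurate must the regression be for the usual plug-in dendrogram to reproduce the oracle one?

### 1.2 Stability of Hierarchical Clustering

The large-sample study of linkage algorithms goes back to Hartigan, who proved that single linkage recovers high-density clusters on the line [8] and reported that complete linkage does not [9]; see also [1]. Baker [2] studied sensitivity to data errors. Carlsson and Mémoli [6] proved that single linkage is stable in the Gromov–Hausdorff sense and gave configurations at which average and complete linkage are unstable. Martínez-Pérez [12] proved that the latter two are stable near ultrametric inputs. These results do not say whether a typical large sample is unstable, or whether an early change in the merges reaches the top of the tree.

In this work we answer the question for scalar effects with a smooth density. An error that blurs the effects at scale $n^{-1+\gamma}$ already draws the tree afresh, in the sense of noise sensitivity [4]. Its high splits move by an amount of order one, although every individual linkage is estimated consistently. Since this happens well below the parametric rate, the failure cannot be cured by a more efficient regression estimator.

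## 2 Framework

Let $Y$ be an outcome, $A$ a binary treatment and $X$ a vector of covariates. Under consistency, no unmeasured confounding and positivity, the conditional average treatment effect is
$$\mu(X)=\mathbb E(Y\mid X,A=1)-\mathbb E(Y\mid X,A=0).$$
This is the one-dimensional contrast parametrization of [11]. Write $V_i=\mu(X_i)$ and let $\widehat V_i$ be its estimate. The *oracle* dendrogram is built from the $V_i$ and the *plug-in* dendrogram from the $\widehat V_i$. Throughout, the linkage is average or complete. Fix a bounded open interval $U$.

**Assumption A1 (sample splitting).** The pairs $(V_i,\widehat V_i)$, $i\le n$, are i.i.d., with a law that may depend on $n$.

If $\widehat V_i=\widehat\mu(X_i)$ and $\widehat\mu$ is fitted on a separate sample, this holds conditionally on that sample.

**Assumption A2 (smooth density).** The law of $\widehat V$ has no atoms. On $U$ it has a density $p_n$ with $1/B\le p_n\le B$ and $|p_n'|,|p_n''|\le B$.

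**Assumption A3 (blurring).** For some $\gamma>0$,
$$\vartheta_n=\sup_{v,v'\in U,\ |v-v'|\le n^{-1+\gamma}}\mathrm{TV}\big(\mathrm{Law}(V\mid\widehat V=v),\ \mathrm{Law}(V\mid\widehat V=v')\big)\to0 .$$

Assumption A3 says that differences of order $n^{-1+\gamma}$ between estimates carry almost no information about the true effects. It excludes, for example, estimates that are strictly increasing functions of the truth. Section 4 verifies it in standard models.

**Notation.** The symbols $\mathsf c,\mathsf C$ denote positive constants, which may change between lines and depend on $U,B,\gamma$. We write $x\lesssim y$ for $x\le\mathsf Cy$. We omit integer rounding of large quantities.

## 3 Chaos in Hierarchical Causal Clustering

Let $m$ be the number of estimates in $U$, and run the algorithm on these $m$ points. Each cluster is an interval of ranks. We call the family of these intervals the *rank tree* $\widehat{\mathcal T}_U$. If $\widehat V$ is supported on $U$, then $m=n$ and this is the whole plug-in tree.

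**Theorem 3.1.** *Under Assumptions A1–A3, uniformly over all events $\mathcal E$ determined by $\widehat{\mathcal T}_U$,*
$$\mathbb E\,\big|\mathbb P(\mathcal E\mid V_1,\dots,V_n,m)-\mathbb P(\mathcal E\mid m)\big|\lesssim\sqrt{\vartheta_n}+n^{-\mathsf c}.$$

Thus knowing every true effect gives asymptotically no help in predicting any given feature of the rank tree. This would be harmless if the high splits concentrated at deterministic locations. The next theorem rules that out.

Let $\mathcal K\subset U$ be a compact interval of positive length. In the plug-in dendrogram of all $n$ points, descend from the root until the points in $\mathcal K$ are first separated. Let $\widehat S_{\mathcal K}$ be the midpoint of the separating gap. Define the oracle split $S_{\mathcal K}$ likewise.

**Theorem 3.2.** *Under Assumptions A1–A3, for every sequence of statistics $S_n=S_n(V_1,\dots,V_n)$,*
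$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \mathbb P\big(|\widehat S_{\mathcal K}-S_n|\le\delta\big)=0 .$$
*In particular, this holds for $S_n=S_{\mathcal K}$ and for every deterministic sequence.*

The height of $\widehat S_{\mathcal K}$ is bounded away from zero with probability tending to one. The disagreement therefore occurs far above the level of a vanishing regression error. Taking $V$ constant shows that A3 is not needed for deterministic $S_n$. So the split does not settle at the valley between two modes, however deep, if the density there is smooth and positive.

For Theorem 3.1 we divide the ordered estimates into short groups. The true effects can predict the lengths of the groups but not the relative spacings inside them. We show that the tree can be computed from those spacings in a bounded number of rounds, while rarely reading any given length. This is close in spirit to the revealment method of Schramm and Steif [14], although we need a different inequality. For Theorem 3.2 we replace the sample by a translation-invariant one, one scale at a time. Both proofs rest on a locality estimate for the algorithms.

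## 4 Examples

**Corollary 4.1.** *The left side in Theorem 3.1 tends to zero, and the conclusion of Theorem 3.2 holds, in each of the following cases.*

(a) *$V$ has a fixed bounded density that is positive and $C^2$ near $\overline U$. Also $\widehat V=V+\sigma_n\xi$, where $\xi$ is an independent standard normal variable and $n^{-1+2\gamma}\le\sigma_n\to0$.*

(b) *$X\sim N(0,I_k)$ with $k\ge2$, $\mu(x)=\theta^\top x$ with $\theta\ne0$, and $\widehat\mu(x)=\widehat\theta^\top x$. Here $\widehat\theta$ comes from an independent sample, and $\sqrt n(\widehat\theta-\theta)$ has a nonsingular normal limit. Theorem 3.1 is applied conditionally on that sample.*

*Proof.* In (a), convolution preserves A2. The conditional density of $V$ is proportional to its marginal density times a Gaussian kernel, so $\vartheta_n\lesssim n^{-1+\gamma}/\sigma_n\to0$.

In (b), condition on $\widehat\theta$. Given $\widehat V=v$, the variable $V$ is normal with mean $v\,\theta^\top\widehat\theta/\|\widehat\theta\|^2$. Its standard deviation is the length of the component of $\theta$ orthogonal to $\widehat\theta$, which exceeds $n^{-0.6}$ with probability tending to one. Hence A2 and A3 hold with $\gamma=0.1$, uniformly on an event of probability tending to one. ∎

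Case (a) is the scalar version of the error model in the simulations of [11]. Case (b) includes least squares in a correctly specified randomized trial. If $V$ is uniform on $U$ and the Gaussian error is reflected at the endpoints, Theorem 3.1 applies to the whole tree.

## 5 Discussion

For scalar effects with a smooth density, accurate linkages do not imply an accurate dendrogram. Our results concern splits in regions of positive density. They do not contradict the recovery of well-separated subgroups, or the guarantees of [11] for robust and density-based clustering. They give a reason to prefer those methods when effects vary continuously.

There are two main limitations. The proofs use the order of the line, and the corresponding question in dimension two or more remains open. We have also not found the smallest error that causes chaos, which may lie below $1/n$.

# Appendix

## A Linkage on the Line

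On the line both algorithms merge only adjacent clusters. Let $g_i$ be the gap between the ordered points $i$ and $i+1$. The *system* on an integer interval $I=[u,v]$ consists of the gaps in $I$, with end markers $u-1$ and $v+1$.

A *state* is a subset of $I$, whose elements are *cuts*. It divides the points into *blocks* $(a,b]$. If $a<b<c$ are consecutive cuts or markers, the *span* of $b$ is $c-a$ and its *link* is
$$D(a,b,c)=\sum_{a<i<c}w_ig_i,\qquad w_i=1\quad\text{or}\quad w_i=2\min\Big\{\frac{i-a}{b-a},\frac{c-i}{c-b}\Big\}.$$
These are the complete linkage and twice the average linkage. A link increases when either block grows.

The greedy algorithm repeatedly removes the cut with the smallest link. That link is the cut's *height*, and the block formed is its *parent*. A removal is *admissible* if the link is smaller than the links of the neighbouring cuts. Admissibility is decided by *comparisons*, that is, by the signs of
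$$\Delta_q=D(a,b,c)-D(b,c,d),\qquad q=(a<b<c<d).$$
Exact ties have probability zero. The first lemma is the classical reducibility property [13]. It applies to runs started from any state.

**Lemma A.1.**

(i) *Admissible removals, in any order, give the greedy clusters and heights.*

(ii) *Replay an admissible sequence from a partition into clusters, skipping absent cuts. It remains admissible and forms the same blocks.*

(iii) *If a cut has height above $h$, the clusters of height at most $h$ on either side are those of the system on that side alone.*

*Proof.* Two admissible cuts are not adjacent, and removing one leaves the other admissible with the same link. Removals therefore commute, which gives (i). In (ii), each remaining removal joins the same two blocks, and the neighbouring links are no smaller. For (iii), while a cut is present, links on one side do not involve the other side. ∎

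To *peel* $I=[u,v]$, perform all possible admissible removals, never removing $u$ or $v$. These removals are admissible in every larger system. The final state $\mathcal P(I)$ is unique, again by commutation. Let $H(I)$ be its largest link, attained at its *peak*.

**Lemma A.2.**

(i) *The links of $\mathcal P(I)$ increase up to the peak and then decrease.*

(ii) *$H$ increases with $I$, and the peak has height at least $H(I)$ in every larger system.*

(iii) *Let $I_-,I_+$ be disjoint initial and final segments of $I$, with peaks $y_-,y_+$. Then $\mathcal P(I)$ agrees with $\mathcal P(I_-)$ up to $y_-$ and with $\mathcal P(I_+)$ from $y_+$ on. Its links in $[y_-,y_+]$ are at least $\min\{H(I_-),H(I_+)\}$.*

*Proof.* The final state has no interior local minimum, which gives (i). A removed cut has a neighbour with a larger link, which gives (ii). For (iii), peel $I_\pm$ first. The first cut of the increasing run of $\mathcal P(I_-)$ to be removed would still have a left neighbour with a smaller link. So none is removed. Argue symmetrically on the right and apply (i). ∎

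**Lemma A.3.** *Let $C,C'$ be adjacent blocks in a state reached from singletons by admissible removals. If every link within $C\cup C'$ differs from its span by at most $E$, then $|C'|\le3|C|+8E$.*

*Proof.* Say $C'$ is on the right, with children $C_1,C_2$, and let $C_1$ have children $C_{11},C_{12}$. Admissibility of the two merges gives $|C_2|,|C_{12}|\le|C|+2E$ and $|C_{11}|\le|C_2|+2E$. The cases in which $C'$ or $C_1$ is a singleton follow in the same way. ∎

In particular, when $E=o(s)$, both blocks next to a link of size $s$ have at least $s/5$ points.

## B Proofs

Let $(e_i)_{i\in\mathbb Z}$ be independent standard exponential variables. The word *flat* refers to the gaps $e_i$. An interval of length $L$ is *$(s,\Lambda)$-regular* if every subinterval $I$ satisfies
$$\Big|\sum_{i\in I}(e_i-1)\Big|\le\Lambda\sqrt{|I|\vee s}.$$
By the maximal Bernstein inequality on dyadic intervals, this fails with probability $\lesssim(1+L/s)e^{-\mathsf c\Lambda}$. Links are mixtures of interval sums, so regularity gives
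$$|D(a,b,c)-(c-a)|\le3\Lambda\sqrt{(c-a)\vee s}.\tag{1}$$
Linear forms in the $e_i$ are log-concave. A log-concave density in dimension one or two is at most $\mathsf C/\sqrt{\det\mathrm{Cov}}$.

Call $y$ *$(\tau,R)$-marked* if both flanking intervals of length $R$ have $H>\tau$, and $y$ has flat height above $\tau$ in the system $[y-R,y+R]$. By Lemmas A.1 and A.2, when the flanks have $H>\tau$, being marked is equivalent to having height above $\tau$ in any larger flat system. The links of a state sum to at most $2\sum e_i$. Stationarity therefore gives
$$\mathbb P(y\text{ is marked})\le2/\tau.\tag{2}$$

### Locality

**Proposition B.1.** *For flat gaps and $t\ge1$, $\ \mathbb P\{H(I)\le t\}\le2e^{-\mathsf c|I|/t}$.*

*Proof.* Let $K(t)$ be the least integer for which this probability is at most $1/2$ when $|I|=K(t)t$. It is finite because $H(I)\ge\max_Ie_i$. By monotonicity and independence,
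$$\mathbb P\{H(I)\le t\}\le2^{-\lfloor|I|/(K(t)t)\rfloor}.\tag{3}$$
It suffices to show that $K$ is bounded. Below $T\to\infty$, and we work on the event of $(1,\log^2T)$-regularity.

*Step 1: $K(T)\le T^5$.* We count descending chains, as in [7]. If $|I|=T^6$ and $H(I)\le T$, all spans in $\mathcal P(I)$ are at most $2T$, and the links are monotone on one half of $I$. This half contains $k=T^4$ disjoint windows of length $10T$, each containing three consecutive cuts. The windows are exchangeable. Hence the probability of a monotone selection of one triple per window is $\lesssim(10T)^{3k}/k!\to0$.

*Step 2: $K(T)=T^{o(1)}$.* Suppose $K(t)\le t^\beta$ eventually, and take $\beta/(1+\beta)<\beta_1<\beta_2<1$. Let $|I|=T^{1+\beta_2}\log^2T$. By Step 1, the end quarters of $I$ have $H>T^{1/7}$ with probability tending to one.

If also $H(I)\le T$, Lemma A.2 gives a dyadic $s\in[T^{1/7}/2,T]$ and $k=T^{\beta_2}$ consecutive cuts $b_1<\dots<b_k$ in the middle half with monotone links in $[s,2s]$. Their spacings lie in $[s/5,3s]$. Take $\tau=s^{1-\beta_1}$ and $R=s/100$. Since $(1-\beta_1)(1+\beta)<1$, (3) shows that all these cuts are marked, outside an event of vanishing probability.

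Fix the indices and condition on the gaps within $R$ of them. Given the preceding links, the link at $b_i$ has density $\lesssim s^{-1/2}$, because it involves the fresh gaps in $(b_i+R,b_i+3R)$. Conversely, given $b_1,b_2$ and the link values, (1) leaves $\lesssim\sqrt s\log^2T$ choices for each later index. The monotone sequences in $[s,2s]^{k-2}$ have volume $2s^{k-2}/(k-2)!$. By (2), the expected number of such runs is at most
$$2|I|^2\,\frac{(\mathsf Cs^{\beta_1}\log^2T)^{k-2}}{(k-2)!}.$$
This tends to zero, even after summing over $s$. So $K(T)\le T^{\beta_2}\log^2T$ eventually. Iterating the map $\beta\mapsto\beta/(1+\beta)$ proves the claim.

*Step 3: $K$ is bounded.* Let $K^*=2\vee\max_{t\le T}K(t)=T^{o(1)}$. Put $t=T/K^*$ and $|I|=\mathsf C_0T\log K^*$, with $\mathsf C_0$ large. Call $I$ *typical* if

- it is regular;
- its end quarters have $H>t$;
- no four cuts of $\mathcal P(I)$ in its middle half satisfy $|(b-a)-(d-c)|\le T^{0.6}$.

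Under the first two conditions those cuts are $t/5$ apart. By Step 2 they are $(T^{0.99},t/100)$-marked with probability tending to one. The expected number of marked quadruples violating the third condition is $\lesssim|I|^3T^{0.6-3.96}\to0$. Thus $I$ is typical with probability at least $0.9$. By reflection, with probability at least $0.45$ it is typical and its peak is in its left half.

We claim that in this case no $I'\supset I$ with $H(I')\le T$ has its peak to the right of $I$. Suppose otherwise. In the third quarter of $I$, the links of $\mathcal P(I)$ decrease and lie in $(t,T]$, and all comparisons are decided by spans. There is therefore a stretch of length at least $\mathsf C_1T$ on which the spans decrease within some range $[s,1.01s]$. We can make $\mathsf C_1$ as large as we wish by increasing $\mathsf C_0$.

Let $s_1>s_2>\cdots$ be the links in this stretch. Three consecutive blocks contain at least $1.2s$ points, so a link covering three blocks exceeds $s_1$. Run the greedy algorithm on $I'$ from these blocks. At height $s_j$, cut $j-1$ is still present. If cut $j+1$ is present too, cut $j$ is removed and cut $j+1$ survives to height $s_1$. Otherwise cut $j$ survives to that height.

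So, apart from boundedly many at each end, the blocks pair off into consecutive clusters. These have decreasing sizes in $[s,1.01s]$, and the argument applies to them again. Repeat until the sizes exceed $2T$. We lose a length $O(T)$ at each end.

In the remaining core, each block of $\mathcal P(I')$ belongs to one of these generations. The links of $\mathcal P(I')$ increase there, so the sizes of every second block increase. Within a generation, sizes decrease; in the initial generation this holds within each parity class. Each of the two alternating subsequences therefore contains at most two initial blocks and one block from each later generation. The core then has length $O(T)$, a contradiction.

Now let $I'$ consist of ten consecutive intervals of length $|I|$. Applying the claim and its mirror image to the two halves gives $\mathbb P\{H(I')\le T\}\le2(0.55)^5<1/2$. Thus $K(T)\lesssim\log K^*$ for all large $T$, which forces $K$ to be bounded. ∎

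### Near Ties and a Product Model

Let $\Lambda$ be large and $t\ge\Lambda^{100}$. *At scale $t$*, marks use
$$\tau=t/\Lambda^2,\qquad R=t/(100\Lambda),$$
and indices are *spaced* if they are at least $20R$ apart. An interval of length $L$ is *good* if it is $(\tau,\Lambda)$-regular and all its subintervals of length $R$ have $H>\tau$. This fails with probability at most $(1+L/t)\Lambda^{\mathsf C}e^{-\mathsf c\Lambda}$. Inside a good interval, cuts of flat height above $t/\Lambda$ are marked and spaced.

Write the flat comparison as $\Delta_q=L_a+\Gamma$, where $L_a=\sum_{a<i\le b}w_ie_i$. The weights in $L_a$ depend only on $a,b$, and $\Gamma$ does not depend on $a$.

**Lemma B.2.** *Fix $b$. Condition on a set of gaps disjoint from $(b-3R,b-R)$, and let $\Gamma$ be any function of them. Consider the indices $a$ with $20R\le b-a\le\Lambda^2t$ for which $[a-R,a+R]$ avoids this set. The expected number that are marked, have $(a,b]$ regular, and satisfy $|L_a+\Gamma|\le xt$ is at most $\Lambda^{\mathsf C}x$.*

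*Proof.* Regularity leaves at most $\Lambda^{\mathsf C}\sqrt t+2xt$ values of $a$. For each of them, (2) and the density bound for the gaps in $(b-3R,b-R)$ give probability at most $(2/\tau)\min\{1,\mathsf Cxt/\sqrt R\}$. ∎

Summing over $c,d$ shows that, on the regular event and for given $b$,
$$\mathbb E\,\#\{\text{marked spaced }q:\ d-a\le\Lambda^2t,\ |\Delta_q|\le xt\}\le\Lambda^{\mathsf C}x/t.\tag{4}$$

We now condition on $m$, which is of order $n$ outside an exponentially unlikely event, and rescale $U$ to $(0,1)$. Let $p$ and $F$ be the density and distribution function of $\widehat V$ given $\widehat V\in U$. Let $P$ be the law of the $m$ ordered points. Put $\rho=p\circ F^{-1}$ and
$$g_i=\lambda_ie_i,\qquad\lambda_i=1/\rho(i/m),\qquad0\le i\le m .$$
Let $Q$ be the law of the points whose spacings are proportional to the $g_i$. The $\lambda_i$ are bounded above and below, and $|\lambda_i-\lambda_j|\lesssim|i-j|/m$. With superscripts indicating the gaps used,
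$$|\Delta_q^g/\lambda_b-\Delta^e_q|\lesssim\frac{d-a}m\sum_{a<i<d}e_i.\tag{5}$$

**Lemma B.3.** *Every event satisfies $P(\mathcal E)\lesssim Q(\mathcal E)^{\mathsf c}$. Moreover, fix order statistics that divide the sample into groups of at most $m^{0.1}$ spacings. Outside an event of $P$-probability $O(1/m)$, the conditional laws under $P$ and $Q$ given these statistics are within $O(m^{-0.3})$ in total variation.*

*Proof.* Let $F_m$ be the empirical distribution function, and put $\alpha(u)=F_m(F^{-1}(u))-u$. The two joint densities are
$$m!\prod_ip(x_i)\qquad\text{and}\qquad m!\prod_i\rho(i/m)\Big(\int_0^1\rho(F_m(x))\,dx\Big)^{-m-1}.$$
Integration by parts gives, with a bounded constant $\kappa_m$,
$$\log\frac{dP}{dQ}=\kappa_m-m\int\frac{\alpha\rho'}\rho+(m+1)\log\int\frac{\rho(u+\alpha(u))}{\rho(u)}\,du .$$
Since $\rho''$ is bounded, this is $O(1+m\|\alpha\|_\infty^2)$, and its local Lipschitz constant in $\alpha$ is $O(1+m\|\alpha\|_\infty)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $P(\mathcal E)\le e^{\mathsf C(1+z)}Q(\mathcal E)+2e^{-2z}$ for all $z>0$, which proves the first claim. The fixed order statistics determine $\alpha$ within $m^{-0.9}$. Restricting to $\|\alpha\|_\infty\le m^{-0.4}$ proves the second. ∎

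### Proof of Theorem 3.1

We first show that the high cuts of the product model lie in a sparse set defined by local events.

**Lemma B.4.** *Let $m^{\mathsf c}\le T\le m$ be dyadic. There are events $\mathcal M_y$, determined by the gaps $e_i$ within $3T$ of $y$, with $\mathbb P(\mathcal M_y)\le m^{o(1)}/T$ and the following property. Outside probability $O(m^{-10})$, $\mathcal M_y$ holds for every cut $y\in(T,m-T)$ whose parent under $g$ has more than $3T$ points.*

*Proof.* Take $\Lambda=\log^2m$ and a dyadic $t_*\asymp\exp\sqrt{\log m}$. We may assume $(1,\Lambda)$-regularity, and goodness at all dyadic scales from $t_*$ to $4m$, on $[-10m,10m]$.

Call $q$ *critical* if $|\Delta^e_q|\le\Lambda^2(d-a)^2/m$, and either $d-a\le t_*$ or $q$ is marked and spaced at the dyadic scale $t$ with $t\le d-a<2t$. Each $\Delta_q^e$ has a bounded density. Together with (4), this bounds the expected number of critical quadruples with given $b$ by $m^{-1+o(1)}$.

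Let $t_*\le t\le T$, and suppose that $[y-t-1,y+t+1]$ contains no critical quadruple. By Lemma A.3, any quadruple of diameter above $t_*$ used in the flat peeling of $[y-t,y+t]$ is marked and spaced. By (5), this entire peeling is therefore admissible under $g$. If the parent of $y$ under $g$ has more than $3T$ points, $y$ survives the peeling. Lemma A.2(iii) then shows that $y$ is marked at scale $t$.

Accordingly, let $\mathcal M_y$ be the event that one of the following holds:

- $y$ is marked at scale $T$;
- a critical quadruple lies within $t_*+1$ of $y$;
- for some dyadic $t\in[t_*,T)$, $y$ is marked at scale $t$ and a critical quadruple lies within $2t+1$ of $y$.

Considering the largest $t$ with no nearby critical quadruple proves the inclusion. To bound the third event, average over $t$ consecutive values of $y$. At most $\Lambda^{\mathsf C}$ of them are marked, and a critical quadruple lies nearby with probability at most $tm^{-1+o(1)}$. By stationarity the event has probability at most $m^{-1+o(1)}$. ∎

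**Lemma B.5.** *Let $\omega,G_1,G_2,\dots$ be finitely many independent variables. An algorithm knows $\omega$ and works in $\nu$ rounds. In round $k$ it reads a set $\mathcal R_k$ of new coordinates of $G$, chosen using what it already knows. Let $\Psi\in[0,1]$ be its output, and put $\delta(G)=\max_j\mathbb P(j\text{ is read}\mid G)$. Then, for $r\ge2$,*
$$\|\mathbb E(\Psi\mid G)-\mathbb E\Psi\|_r\le\mathsf C_r\,\nu\,\|\delta(G)\|_r^{1/2}.$$

*Proof.* Let $f(G)$ be bounded and centred, with martingale differences $f_j$ in the order of the coordinates. Neither the event that $j$ is unread nor the output on that event depends on $G_j$. Also, $f_j$ integrates to zero in $G_j$. Hence
$$\mathbb E(f\Psi)=\sum_k\mathbb E\Big(\Psi\sum_{j\in\mathcal R_k}f_j\Big).$$
Given the information before round $k$, the set $\mathcal R_k$ is fixed and the unread coordinates keep their product law. So $(f_j)_{j\in\mathcal R_k}$ is still a martingale difference sequence.

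For martingale differences, Davis's inequality bounds the $L^1$ norm of the sum by a constant times that of the square function. Burkholder's inequality makes the two $L^{r'}$ norms comparable for $r'=r/(r-1)$ [5]. Using these with Jensen's inequality given $G$, and then Hölder's inequality,
$$\mathbb E\Big|\sum_{\mathcal R_k}f_j\Big|\lesssim\mathbb E\Big(\sum_{\mathcal R_k}f_j^2\Big)^{1/2}\le\mathbb E\Big(\delta(G)\sum_jf_j^2\Big)^{1/2}\le\mathsf C_r\|\delta(G)\|_r^{1/2}\|f\|_{r'} .$$
Duality completes the proof. ∎

*Proof of Theorem 3.1.* We may assume $\gamma\le0.1$. Divide $\{0,\dots,m\}$ into consecutive groups of between $\ell$ and $2\ell$ indices, where $\ell=n^{\gamma/2}$. Let $G_j$ be the sum of the $g_i$ in group $j$, and let $\omega$ collect the ratios $g_i/G_j$.

Making $\lambda$ constant on each group changes the law by $O(\ell/\sqrt m)$ in total variation, and makes $\omega,G_1,G_2,\dots$ independent. We apply Lemma B.5 under this modified law. Unconditional probabilities may be computed under the original one, at that cost.

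*Step 1: an algorithm.* Put $T_k=m^{0.99^{\nu-k}}$ for $1\le k\le\nu$, where $\nu$ is a constant with $T_1\le\ell^{0.01}$. Round $k$ finds all clusters of size at most $T_k$. It starts from the partition into maximal clusters of size at most $T_{k-1}$, or from singletons when $k=1$.

On the $(1,\log^2m)$-regular event, the greedy removals forming these clusters use only comparisons of diameter at most $\mathsf CT_k$. By Lemma A.1, it suffices to know all such comparisons among the current cuts and end markers. Those inside one group are determined by $\omega$. We treat the others as follows.

In round 1, evaluate $\Delta_q$ with each $G_j$ replaced by its mean. Use the resulting sign unless the absolute value is at most $\ell^{-0.3}$, in which case read the groups involved. This is correct when the $G_j$ are within a factor $1\pm\ell^{-0.4}$ of their means. Since $\Delta^g_q$ has a bounded density, a given group is read with probability $\lesssim T_1^4\ell^{-0.3}$.

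In round $k>1$, use the sign of $\mathbb E\Delta_q^g$ unless $|\mathbb E\Delta^g_q|\le T_k^{0.6}$. In that case call $q$ *ambiguous* and read all groups involved. This is correct on the regular event. If inconsistent information ever arises, the algorithm stops. Thus it returns the tree outside a negligible event.

*Step 2: groups are rarely read.* Let $k>1$. A quadruple that causes a given group to be read covers one of its two boundaries. For each pattern of end markers, with $s\le4$ actual cuts, we claim that $\lesssim T_k^{s-0.1}$ such quadruples are ambiguous.

If $a$ or $d$ is an actual cut, this holds because $\mathbb E\Delta_q^g$ is monotone in that index, with slope bounded away from zero. For complete linkage the same is true of $b$.

It remains to treat average linkage with $a=0$ and $d=m$, which occurs only when $T_k=m$. Rescale $b,c$ to $(0,1)$. Let $u(x)$ and $v(x)$ be the means of $F^{-1}$ on $(0,x)$ and $(x,1)$, so that $v-u\ge\mathsf c$. A direct computation shows that ambiguity implies
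$$|u(b)-f_c(b)|\lesssim m^{-0.4},\qquad f_c(b)=v(c)-\frac{2c\{v(c)-u(c)\}}{c+b}.$$
The function $(c+b)(c'+b)\{f_c(b)-f_{c'}(b)\}$ is a polynomial of degree at most two in $b$. Its absolute value at $b=-c$ is at least $\mathsf c\,c|c-c'|$. By Lagrange interpolation, the set of $b$ that are ambiguous for both $c$ and $c'$ has measure $\lesssim m^{-0.2}(c|c-c'|)^{-1/2}$. Integrating over $c,c'$ and applying Cauchy–Schwarz bounds the area of the ambiguous pairs by $\mathsf Cm^{-0.1}$. Rounding indices changes $\mathbb E\Delta_q^g$ by $O(1)$, so the claim follows.

The current cuts have parents larger than $T_{k-1}$, and hence heights at least $\mathsf cT_{k-1}$. Since $\lambda$ is almost constant at this scale, Lemma A.3 shows that they are at least $\mathsf cT_{k-1}$ from each other and from the ends. Apply Lemma B.4 with $T$ a small multiple of $T_{k-1}$, so that the events for different cuts are independent. The probability of reading a given group is at most
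$$m^{o(1)}(T_k/T_{k-1})^4\,T_k^{-0.1}=m^{o(1)}T_k^{-0.06}\le m^{-\mathsf c}.$$

*Step 3: independence from the group lengths.* Let $\delta_k(G)$ be the quantity in Lemma B.5 for the first $k$ rounds. The first reading set depends only on $\omega$, so $\delta_1\lesssim m^{-\mathsf c}$. Whether group $j$ is read by round $k+1$ is known after round $k$. Applying the lemma to each of these indicators gives
$$\|\delta_{k+1}\|_r\lesssim m^{-\mathsf c}+\mathsf C_r\,m^{1/r}\|\delta_k\|_r^{1/2}.$$
Since $\nu$ is fixed, a large fixed $r$ gives $\|\delta_\nu\|_r\lesssim m^{-\mathsf c}$, with a smaller $\mathsf c$.

Apply the lemma once more, to the indicator that the computed tree lies in $\mathcal E$. Let $\mathcal O$ denote the order statistics at the group boundaries, which are functions of $G$. Conditioning on $\mathcal O$ and using both parts of Lemma B.3, we obtain, for the actual sample,
$$\mathbb E\,|\mathbb P(\mathcal E\mid\mathcal O,m)-\mathbb P(\mathcal E\mid m)|\lesssim n^{-\mathsf c}.\tag{6}$$

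*Step 4: independence from the true effects.* Let $\mathcal C$ record the labelled estimates outside $U$, the labelled points of $\mathcal O$, and the cell of $U\setminus\mathcal O$ containing each remaining estimate. Then $\mathbb P(\mathcal E\mid\mathcal C)=\mathbb P(\mathcal E\mid\mathcal O,m)$. Given $\mathcal C$, the pairs $(V_i,\widehat V_i)$ are independent. Outside a negligible event, every cell is shorter than $n^{-1+\gamma}$.

Within such a cell, A3 shows that the positive self-adjoint operator $f\mapsto\mathbb E[\mathbb E\{f(\widehat V)\mid V\}\mid\widehat V]$ contracts oscillation by the factor $\vartheta_n$. Iterating it and using the spectral theorem bounds its norm on centred functions by $\vartheta_n$. Each pair therefore has maximal correlation at most $\sqrt{\vartheta_n}$.

For independent pairs, the maximal correlation of the two vectors is the largest of the individual ones [15]. Hence
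$$\mathrm{Var}\{\mathbb P(\mathcal E\mid V_1,\dots,V_n,\mathcal C)\mid\mathcal C\}\le\vartheta_n .$$
Together with (6), this proves the theorem. ∎

### Proof of Theorem 3.2

**Proposition B.6.** *Let $g_i=\lambda_ie_i$ on $W=[1,N]$, where the $\lambda_i$ are bounded above and below and $|\lambda_i-\lambda_j|\lesssim|i-j|/N$. Then, uniformly in $\lambda$,*
$$\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb P\big(\text{peeling }W\text{ under }g\text{ leaves a cut within }\delta N\text{ of }N/2\big)=0 .$$

A direct coupling with the flat gaps is not enough, since it allows a changed comparison at each of about $\log N$ scales. We show that the coarser states hide these changes.

*Proof.* The *summary* of a state consists of its cuts, the gaps $g_i$ at the cuts, and the sums $\sum g_i$ and $\sum ig_i$ over the interior gaps of each block. It determines all later links under $g$. Let $\chi(A)$ indicate the event in the proposition when peeling starts from the state $A$. This is a function of the summary.

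Let $t_k=2^k\exp\sqrt{\log N}$ for $0\le k\le k^*$, where $k^*$ is the last index with $t_k\le\sqrt\delta N$. In stage $k$ write
$$t=t_k,\quad\epsilon=t/N,\quad\Lambda=\log^2(1/\epsilon),\quad M=\log^2\Lambda,\quad\eta=e^{-M}.$$
Both $t$ and $1/\epsilon$ are at least $\exp(\Lambda^{1/4})$. Put $\Theta=t$ if $k=0$, and $\Theta=\Lambda$ otherwise. Starting from the singleton state $A_{-1}$, we construct states with
$$|\mathbb E\chi(A_k)-\mathbb E\chi(A_{k-1})|\lesssim1/\Lambda.\tag{7}$$

*Step 1: zones.* Place *separators* of length $\Lambda t$, with the extreme ones at distance $\sqrt{tN}$ from the ends of $W$. Consecutive separators are between $\Theta^{\mathsf B}t$ and $2\Theta^{\mathsf B}t$ apart, where $\mathsf B$ is a large constant. A *zone* is the system between the flat peaks of two consecutive separators. For zone $j$, define two summaries.

- $O_j$ is that of its partition into maximal flat clusters of size at most $t$.
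- $O'_j$ is obtained by starting from its maximal flat clusters of size at most $t/2$, or from singletons if $k=0$. We then run the algorithm under $g$ and take the maximal clusters of size at most $t$.

Let $A_k$ be given by the $O_j$ in the zones. The extreme peaks move inward with the stage. For $l<k$, treat each of the two stretches between the extreme peaks of stages $l$ and $l+1$ as a separate system, and partition it into maximal flat clusters of size at most $t_l$. Leave the remaining points as singletons. Define $A_k'$ in the same way, using the $O_j'$.

We may assume that $W$ is good, and that every separator has $H$ above ten times its scale, in this stage and the preceding one. The failure probability is $O(\epsilon^{10})$. By Lemma A.1(iii), $A_{k-1}$ then agrees with $A_k$ outside the zones. Inside each zone it is the starting state for $O_j'$.

Call a quadruple of cuts of $A_{k-1}$ in or next to the zones and separators a *near tie* if
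$$d-a\le2\Lambda t\qquad\text{and}\qquad|\Delta_q^e|\le\Lambda^3\epsilon t.$$
By (5), with $N$ in place of $m$, the other comparisons of this diameter agree under $e$ and $g$. A near tie meets a given interval of length $t$ with probability at most $\Theta^{\mathsf C}\epsilon$, where $\mathsf C$ does not depend on $\mathsf B$. This follows from (4) if $k\ge1$, and from a union bound if $k=0$. For large $\mathsf B$, the expected number of separators with a near tie within distance $t$ is therefore $O(\Lambda^{-2})$.

Suppose there are none. Replay the flat peeling of each separator from $A_{k-1}$. It is admissible under $g$, and leaves the peak with link above $9\lambda t$, where $\lambda$ is the almost constant local value. Greedy removals inside a zone up to height $5\lambda t$ are then admissible in $W$. So $A_k'$ is a partition into clusters formed when $A_{k-1}$ is peeled under $g$. Lemma A.1(ii) gives $\chi(A_k')=\chi(A_{k-1})$.

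*Step 2: reduction to one zone.* Let $\mathcal S$ be generated by the gaps in the separators and outside the extreme separators. Given $\mathcal S$, the pairs $(O_j,O_j')$ are independent and the rest of both summaries is fixed. Put $E_j=\{O_j\ne O'_j\}$.

The conditional laws of $O_j$ and $O_j'$ have densities $f+r$ and $f+r'$, where $r,r'$ are the contributions of $E_j$. Use
$$\big(\sqrt{f+r}-\sqrt{f+r'}\big)^2\le\frac{r^2}{f+r}+\frac{r'^2}{f+r'}$$
and subadditivity of squared Hellinger distance. This gives
$$|\mathbb E\chi(A_k)-\mathbb E\chi(A_k')|^2\le\sum_j\ \sum_{O\in\{O_j,O_j'\}}\mathbb E\big\{\mathbb P(E_j\mid\mathcal S,O)^2\big\}.\tag{8}$$

Fix $j$ and $O$. We will cover $E_j$ by an exceptional event and by at most $\Theta^{\mathsf C}$ events $E$, each of probability at most $\Theta^{\mathsf C}\epsilon$. The exceptional probabilities will sum over zones to $O(\Lambda^{-2})$. Each $E$ will satisfy
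$$\mathbb P(E\mid\mathcal H)\le\zeta\quad\text{on }E\tag{9}$$
for some $\sigma$-field $\mathcal H\supset\sigma(\mathcal S,O)$, where $\zeta$ is smaller than every fixed power of $1/\Theta$. Jensen's inequality then gives $\mathbb E\{\mathbb P(E\mid\mathcal S,O)^2\}\le\zeta\,\mathbb P(E)$. There are at most $1/\epsilon$ zones, so (8) is $O(\Lambda^{-2})$ and (7) follows.

Declare exceptional the event of probability $O(\epsilon^{10})$ in Step 1, and any near tie within $t$ of the two separators of the zone. On the rest of $E_j$, the flat greedy run from $A_{k-1}$ up to height $2t$ must use some near tie $q$. Otherwise that run would be admissible under $g$, giving $O_j=O_j'$.

*Step 3: the case $k=0$.* Here $|\Delta^e_q|\le N^{-1+o(1)}$. Declare exceptional the event that, in addition, another quadruple of the zone has $|\Delta^e|\le N^{-1/4}$, or one of its gaps has $e_i\le N^{-1/4}$. The two linear forms involved are not proportional, and their coefficients are rational with denominators $N^{o(1)}$. Their joint density is thus at most $N^{o(1)}$. The total cost is $N^{-1/4+o(1)}$.

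Also exclude $|c-a-t|\le10\eta t$. In that case $q$ is marked and spaced by Lemma A.3, and $|d-b-t|\le11\eta t$. Lemma B.2 bounds the total cost by $\Lambda^{\mathsf C}\eta$.

Both spans of $q$ are now below $t-5\eta t$, since otherwise $q$ could not affect clusters of size at most $t$. On the other hand, $O$ has spans above $t-\eta t$ and blocks larger than $t/6$.

Some $z\in q$ is therefore at distance at least two from all cuts of $O$. Indeed, $a,b,c$ cannot be within one of three distinct cuts. If two of them are within one of the same cut, Lemma A.3 gives $d-a=o(t)$, and four distinct integers cannot all be within one of that cut.

Let $E$ be the event that this occurs for a given $(q,z)$. Move $(g_{z-1},g_z,g_{z+1})$ in the direction $(1,-2,1)$. This preserves both block sums in the summary. The coefficients of $\Delta_q$ have a second difference at $z$ of absolute value at least $1/t$. So $E$ occupies a length at most $N^{-1+o(1)}$ on this line.

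In one direction, a segment of length $N^{-1/3}$ preserves all comparisons that define $O$, and hence $O$ itself. The density is comparable on the two sets. Thus (9) holds with $\zeta=N^{-1/2}$, taking $\mathcal H$ to be generated by the line and $O$.

*Step 4: exceptional events for $k\ge1$.* Put $\zeta=\exp(-\Lambda^{1/5})$. Let $Z$ consist of the two peaks and the cuts of the zone with flat height above $t/\Lambda$. Exclude the event that, besides $q$,

(a) another quadruple in $Z$ has $|(b'-a')-(d'-c')|\le10\eta t$, or two elements of $Z$ have a distance within $10\eta t$ of $t/2$ or $t$.

Substituting $a=b-(d-c)+O(\eta t)$ leaves a nontrivial linear restriction on the other indices. By (2) and Lemma B.2, the cost per zone is at most $\Lambda^{\mathsf C}\eta\epsilon$.

Now every comparison in $Z$ except $q$ is decided by spans, under both $e$ and $g$. The spans of $A_{k-1}$ exceed $t/2$, and those of $O$ exceed $t$. On $E_j$ the spans of $q$ lie between $t/2$ and $t$. So some $z\in q$ is absent from $O$.

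From a fixed overlapping grid, choose an interval $J$ of length $t/100$ with $z$ in its middle half. Let $J^+$ consist of $J$ and two flanks of the same length. Cuts of $A_{k-1}$ are at least $t/10$ apart, so $z$ is the only one in $J^+$. Exclude the event that

(b) one of the two flanks has $H\le t/M$.

Apply Lemma B.2 with the flanks included in the conditioning. By Proposition B.1, the cost per zone is at most $\Lambda^{\mathsf C}e^{-\mathsf cM}\epsilon$.

Call the cuts of $\mathcal P(J^+)$ strictly between the flank peaks *free*. By Lemmas A.2 and A.3, their links exceed $t/M$, there are at most $M$ of them, and the other cuts of $\mathcal P(J^+)$ do not depend on $J$. The cut $z$ is free.

The *type* records whether $J$ is regular, and the list of numbers $\lfloor y/(\eta t)\rfloor$ for the free cuts $y$. Lumping together lists longer than $M$, there are at most $e^{2M^2}$ types.

Let $\mathbf s$ be the vector $(\sum_Jg_i,\sum_Jig_i)$, standardized to have mean zero and identity covariance. Let $\mathcal G$ be generated by $\mathbf s$ and the gaps outside $J$. Suppose $z\in\{c,d\}$; the other case is its mirror image. Let $\Gamma$ be the contribution to $\Delta_q$ of the gaps after $b$, computed with $e$ if $O=O_j$ and with $g$ if $O=O_j'$.

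Redraw $J$ given $\mathcal G$, and define $\Gamma'$ by replacing $z$ with the free cut of the same rank. Exclude the event that

(c) for one of the two signs, the redraw has probability below $\zeta$ of giving the same type and $\pm(\Gamma'-\Gamma)\ge0$; or the density of $\mathbf s$ at its observed value is below $\zeta$.

Fix $J$, the rank of $z$, and the other two indices among $b,c,d$. For each type and sign, the first alternative has conditional probability at most $\zeta$. The second has probability at most $\pi\Lambda^2\zeta+\mathbb P(|\mathbf s|>\Lambda)$. Thus (c) has probability at most $\sqrt\zeta$ given the gaps outside $J$. It depends only on gaps after $b$. Summing over $a$ by Lemma B.2, and over the two other marked indices by (2), bounds its cost per zone by $\Lambda^{\mathsf C}\sqrt\zeta\,\epsilon$.

*Step 5: proof of (9) for $k\ge1$.* Let $E$ be the remaining event for a given $J$. We claim that a redraw gives the same cuts for $O$ if it has the same type and moves $\Gamma$ in the direction of the sign of $\Delta_q$.

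Start both configurations from $\mathcal P(J^+)$, with singletons elsewhere, and match the free cuts by rank. In the original configuration, run the flat algorithm up to height $t/2$, and then the algorithm that produces $O$. Repeat these removals in the redraw.

A comparison can change only if it involves a free cut or a gap in $J$. In the first part of the run, Lemma A.3 shows that all four of its cuts then have links above $\mathsf ct/M$, so they lie in $Z$. In the second part, all cuts lie in $Z$. Each cut moves by at most $\eta t$, and the regularity errors are $o(\eta t)$. By (a), every such comparison other than $q$ is preserved. The comparison $q$ is used only in the second part, where the direction of $\Gamma'-\Gamma$ preserves it.

By (a) again, no block size or span crosses the relevant threshold $t/2$ or $t$. The final state contains no free cut, so the claim follows. By (c), the observed cut set therefore has probability at least $\zeta$ given $\mathcal G$.

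On the other hand, the three other cuts of $q$ lie among at most $\Lambda^{\mathsf C}$ marked indices known from $\mathcal G$. The near tie confines $z$ to at most $\Lambda^{\mathsf C}(\sqrt t+\epsilon t)$ positions. Given the gaps within $R$ of one such position, $\mathbf s$ still has a bounded density. By (2), (c) and Bayes' rule, that position is marked with conditional probability $\lesssim1/(\tau\zeta)$. Hence, on $E$,
$$\mathbb P(E\mid\mathcal G)\le\Lambda^{\mathsf C}(t^{-1/2}+\epsilon)/\zeta\le\zeta^2 .$$
When its cuts avoid $J$, the summary $O$ is determined by those cuts and $\mathcal G$. Dividing the two probability bounds proves (9) with $\mathcal H=\sigma(\mathcal G,O)$.

*Step 6: conclusion.* The errors in (7) sum to $O(1/\log(1/\delta))$. On the good event, the cuts of $A_{k^*}$ near $N/2$ are marked at scale $t_{k^*}\asymp\sqrt\delta N$. By (2),
$$\mathbb E\chi(A_{k^*})\lesssim\sqrt\delta\log^4(1/\delta).$$
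So $\mathbb E\chi(A_{-1})$ vanishes in the stated double limit. ∎

*Proof of Theorem 3.2.* By Lemma B.3, Proposition B.6 also holds for the actual estimates in $U$, given $m$, on any rank interval of length proportional to $m$. We use the original units and omit events of probability $o(1)$.

The parent of $\widehat S_{\mathcal K}$ contains all points of $\mathcal K$. A fixed fraction of the whole sample therefore lies in this parent at distance at least $|\mathcal K|/4$ from the split. For either linkage, its height exceeds some constant $h_0>0$.

Fix $\varepsilon>0$. Choose one rank interval on each side of $\mathcal K$ within $U$, each of length proportional to $m$. By Proposition B.6, with probability at least $1-\varepsilon$, both peeled intervals contain a block of size proportional to $m$. Both then have $H>h$, for some $h=h(\varepsilon)\in(0,h_0)$.

By Lemma A.1(iii), between their peaks the full sample and the subsample in $U$ have the same cuts of height above $h$. So $\widehat S_{\mathcal K}$ is also a cut of $\widehat{\mathcal T}_U$ whose parent has at least $\mathsf chm$ points.

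For $x$ in a finite $\delta$-grid of $\mathcal K$, let $\mathcal E_x$ be the event that $\widehat{\mathcal T}_U$ has such a cut with rank within $\mathsf C\delta m$ of $m\,\mathbb P(\widehat V\le x\mid\widehat V\in U)$. Take a window centred at that rank, with length proportional to $m$ and below $\mathsf chm/2$. The cut survives the peeling of this window. Proposition B.6 therefore gives $\mathbb P(\mathcal E_x\mid m)\le\varepsilon$ for all $x$, when $\delta$ is small and $n$ is large.

Let $x_n$ be the grid point nearest to $S_n$. It is a function of the true effects, so Theorem 3.1 gives
$$\mathbb P(|\widehat S_{\mathcal K}-S_n|\le\delta)\le\varepsilon+\sum_x\mathbb P(x_n=x,\ \mathcal E_x)+o(1)\le2\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎
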